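# Rigidity of the Erdős–Zuckerberg Characteristic Under Node Deletion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the Erdős–Zuckerberg identity $T=(V/E)^3$, which relates the densities of triangles, vees and edges, says about a network when no generative model is assumed. A network with strong communities can satisfy the identity, but we show that it cannot keep doing so when nodes are deleted. Under mild conditions on the degrees, a graph of modularity $q$ has a large induced subgraph in which the identity fails with relative error at least $cq^3$. The constant is absolute and the exponent is optimal. We also classify the limits of graphs in which the identity survives every small deletion. For dense graphs these are the configuration models. For sparse graphs exactly one more family appears, in which each edge joins a uniform node of one set to a uniform node of another. The same two families are characterized by additivity of the mean degree of a random friend.

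## 1. Introduction

Counts of small subgraphs are among the cheapest summaries of a large network, and several tests for community structure are built from them. The guarantees for these tests are usually proved within a block model. When such a test finds nothing in an observed network, it is unclear whether the communities are absent or the model is wrong.

Our starting point is the test of Gao and Lafferty (2017), based on the Erdős–Zuckerberg (EZ) characteristic
$$\chi_{ez}=T-(V/E)^3 .$$
In a degree-corrected block model with $k$ equally likely communities and connection parameters $a$ and $b$, they show that
$$\chi_{ez}=(k-1)\Big(\frac{a-b}{k}\Big)^3. \tag{1.1}$$
Within that model, the characteristic vanishes only for the configuration (Chung–Lu) model. Outside it, assortative and disassortative contributions can cancel. Jin, Ke and Luo (2018) exhibit block models with strong communities against which the EZ test is powerless, and they turn to four-node subgraphs for this reason.

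Gao and Lafferty evaluate their statistic on many induced subgraphs of a single network, and an induced subgraph of a configuration model is again a configuration model. This suggests a question. *Which networks continue to satisfy $\chi_{ez}\approx0$ when nodes are deleted?*

We answer it for deterministic graphs of any diverging average degree, subject to a moment bound on the degrees. First, the cubic relation (1.1) persists as an inequality with no model behind it. If a graph has modularity $q$, then $|\hat\chi_{ez}|\ge cq^3(\hat V/\hat E)^3$ on some large induced subgraph. Second, if the identity survives all deletions that retain 99% of the nodes and edges, then the edge distribution is asymptotically proportional to one of
$$w\otimes w,\qquad\qquad \mathbb 1_{S_1}\otimes\mathbb 1_{S_2}+\mathbb 1_{S_2}\otimes\mathbb 1_{S_1}. \tag{1.2}$$
The first is the configuration model. In the second, $S_1$ and $S_2$ are sets of nodes that may overlap. With $S_1\ne S_2$ it is impossible in dense graphs, but it occurs at densities tending to zero arbitrarily slowly.

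The closest statistical work is that of Jin, Ke and Luo (2018, 2021), whose results assume a degree-corrected mixed membership model. They show in particular that the EZ test keeps its power when the block matrix is positive definite. The closest combinatorial work concerns quasirandomness. Simonovits and Sós (1997) prove that a graph is quasirandom if every node set spans the number of triangles expected in $G(n,p)$. Quantitative forms of their theorem are given by Conlon, Fox and Sudakov (2018), Reiher and Schacht (2019) and Yue (2026). These results concern a homogeneous benchmark of fixed density $p$, and their hypothesis no longer rules out communities when $p\to0$ (Section 3.3). Chung and Graham (2008) characterize quasirandomness with given degrees through eigenvalues and weighted even cycles. We know of no earlier hereditary theorem for a degree-corrected benchmark, or of an earlier appearance of the second family in (1.2) as an obstruction.

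Several of our tools come from this literature. Random subsets are combined with polynomial interpolation by Shapira (2008) and Conlon, Fox and Sudakov (2018). The extremal choice in Lemma A.2 is a variational form of a density increment. Evaluating a graph limit identity at repeated points follows Janson (2011).

Section 2 states the results. Section 3 gives examples showing that the hypotheses can be met and that the conclusions are sharp. The proofs are in the appendix.

## 2. The Erdős–Zuckerberg Characteristic of Subnetworks

Let $G$ be a simple graph on $[n]$ with adjacency matrix $A$, degrees $D_i$ and average degree $\bar D$. Asymptotic statements refer to a deterministic sequence of graphs with $n\to\infty$ and
$$\bar D\to\infty,\qquad \frac1n\sum_{i}(D_i/\bar D)^r=O(1)\quad\text{for some fixed } r>2. \tag{2.1}$$
This permits power-law degrees with any exponent above three. We measure community structure by the modularity of Newman and Girvan (2004),
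$$Q=\max_{\mathcal P}\ \frac1{n\bar D}\sum_{S\in\mathcal P}\ \sum_{i,j\in S}\Big(A_{ij}-\frac{D_iD_j}{n\bar D}\Big),$$
where $\mathcal P$ ranges over all partitions of $[n]$.

For $U\subset[n]$, let $\hat E_U,\hat V_U,\hat T_U$ be the averages of $A_{ij}$, $A_{ij}A_{il}$ and $A_{ij}A_{il}A_{jl}$ over distinct indices in $U$. The *relative EZ characteristic* of $U$ is
$$\xi(U)=\frac{\hat T_U-(\hat V_U/\hat E_U)^3}{(\hat V_U/\hat E_U)^3}.$$

A *kernel* is a symmetric function $K\ge0$ on $[0,1]^2$ with integral one, which we also regard as an integral operator. For bounded functions $x,y$ on $[0,1]$, define
$$e(x,y)=\langle x,Ky\rangle,\qquad e(x)=e(x,x),\qquad v(x)=\langle x,(Kx)^2\rangle,\qquad \kappa(x)=\frac{v(x)}{e(x)},$$
$$t(x)=\iiint x(u_1)x(u_2)x(u_3)\,K(u_1,u_2)K(u_1,u_3)K(u_2,u_3)\,du_1\,du_2\,du_3,$$
and write $d=K1$. If $0\le x\le1$, the Cauchy–Schwarz inequality gives
$$v(x)\ge e(x)^2. \tag{2.2}$$

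The kernel $K_n$ of a graph equals $nA_{ij}/\bar D$ on $I_i\times I_j$, where $I_1,\dots,I_n$ are consecutive intervals of length $1/n$. We identify vectors with step functions, so that $e(\mathbb 1_U)$ is the fraction of edges spanned by $U$. With $m=|U|$, direct counting gives
$$1+\xi(U)=\frac{(m-2)^2}{m(m-1)}\cdot\frac{t(\mathbb 1_U)}{(\kappa(\mathbb 1_U)-1/\bar D)^3}=(1+o(1))\,\frac{t(\mathbb 1_U)}{\kappa(\mathbb 1_U)^3}. \tag{2.3}$$
By (2.2), the last step is uniform over sets spanning any fixed positive fraction of the edges.

Let $\mathcal C$ be the family of kernels $w\otimes w$ with $0\le w\in L^2$. Let $\mathcal S$ be the family of *two-set kernels*
$$2\lambda\,(\mathbb 1_{S_1}\otimes\mathbb 1_{S_2}+\mathbb 1_{S_2}\otimes\mathbb 1_{S_1}),$$
where $\lambda$ is a normalizing constant. The following calculation explains why these two families appear together.

**Proposition 2.1.** *For a kernel in $\mathcal C\cup\mathcal S$ we have $v(x)=e(x)\langle\ell,x\rangle$ for all $x$, where $\ell=w^2$ in the first case and $\ell=\lambda(\mathbb 1_{S_1}+\mathbb 1_{S_2})^2$ in the second. For a kernel in $\mathcal C$ we also have $t(x)=\langle \ell,x\rangle^3$.*

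*Proof.* In the first case $Kx=\langle w,x\rangle w$, and the claims are immediate. In the second, let $m_1,m_2,m_{12}$ be the integrals of $x$ over $S_1,S_2,S_1\cap S_2$. Then $Kx=2\lambda(m_2\mathbb 1_{S_1}+m_1\mathbb 1_{S_2})$, so
$$e(x)=4\lambda m_1m_2,\qquad v(x)=4\lambda^2m_1m_2(m_1+m_2+2m_{12}).\qquad\square$$

### 2.1 The cubic law

Fix $\eta\in(0,1)$, for instance $\eta=0.01$. Let $\mathcal U_\eta$ be the collection of sets that contain at least a fraction $1-\eta$ of the nodes and span at least a fraction $1-\eta$ of the edges.

**Theorem 2.2.** *There is an absolute constant $c>0$ with the following property. Assume (2.1), and suppose that $Q\ge q$ for a fixed $q>0$. Then for all large $n$:*

*(a) Some set $U$ spanning at least a fraction $cq^{20}$ of the edges has $|\xi(U)|\ge cq^3$.*

*(b) Some set $U\in\mathcal U_\eta$ has $|\xi(U)|\ge c'q^{123}$, where $c'>0$ depends only on $\eta$ and the bound in (2.1).*

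The theorem assumes nothing about the number or sizes of the communities, their relation to the degrees, or dependence among the edges. Whatever cancellation occurs in the whole network, it fails in some large subnetwork. The exponent 3 in (a) cannot be lowered (Section 3.2). We have not optimized the exponents 20 and 123.

### 2.2 Stable networks

Call a sequence of graphs *stable* if $\max_{U\in\mathcal U_\eta}|\xi(U)|\to0$. The sequence *converges* to a kernel $K$ if, after rearranging each $K_n$ by a measure-preserving bijection,
$$\|K_n-K\|_\square:=\sup_{S,S'}\Big|\int_{S\times S'}(K_n-K)\Big|\to0 .$$
It *approaches* a family of kernels if every subsequence has a further subsequence converging to a member of the family. Sparse graphs need not have any convergent subsequence, so the existence of limits is part of the next result.

**Theorem 2.3.** *Among sequences satisfying (2.1), the following hold.*

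*(a) A stable sequence has $Q\to0$ and approaches $\mathcal C\cup\mathcal S$.*

*(b) If $\liminf\bar D/n>0$, the sequence is stable if and only if it approaches $\mathcal C$.*

*(c) Every bounded kernel in $\mathcal C\cup\mathcal S$ is the limit of a stable sequence, whose density $\bar D/n$ can be made to tend to zero arbitrarily slowly.*

Part (b) is a degree-corrected counterpart of the Simonovits–Sós theorem, in which neither the density nor the degrees are specified in advance. Parts (a) and (c) say exactly how it fails for sparse graphs. The additional limits include the complete bipartite kernel, when $S_1\cap S_2=\emptyset$. When $S_2\subset S_1$, they give a core with an edgeless periphery, where the density inside the core is exactly twice that between core and periphery. No other core–periphery ratio is possible.

### 2.3 A version without triangles

When $\bar D\ll n^{1/3}$, a configuration model with bounded weights has $o(n)$ triangles. Deleting one node from each gives $\xi(U)=-1$, so stability is too much to ask in this range. However, the proofs use the triangle count only through the fact that it is a sum of nonnegative terms over triples. The rigidity comes from the ratio $V/E$.

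Let $D_i^U$ be the degree of $i$ within $U$, and define
$$M(U)=\frac{\sum_{i\in U}(D_i^U)^2}{\sum_{i\in U}D_i^U}=1+(|U|-2)\frac{\hat V_U}{\hat E_U}=\bar D\,\kappa(\mathbb 1_U).$$
This is the mean degree of a random friend, familiar from the friendship paradox (Feld, 1991).

**Theorem 2.4.** *Assume (2.1). The following are equivalent, and they imply $Q\to0$.*

*(i) There are numbers $b_i\ge0$, depending on $n$, such that $M(U)=(1+o(1))\sum_{i\in U}b_i$ uniformly over $U\in\mathcal U_\eta$.*

*(ii) The sequence approaches $\mathcal C\cup\mathcal S$.*

This equivalence holds at every diverging average degree, including the range $1\ll\bar D\ll n^{1/3}$ treated by Gao and Lafferty.

## 3. Examples

For a bounded kernel $K$ and $p\le1/\|K\|_\infty$, let $G(n,pK)$ be the random graph that joins each pair $i,j$ independently, with probability $p$ times the average of $K$ over $I_i\times I_j$. Statements about random graphs hold in probability. The required estimates are Lemmas A.6, A.8 and A.9.

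### 3.1 Configuration models

Let $K=w\otimes w$ with $w$ bounded. If $np\to\infty$, then $G(n,pK)$ converges to $K$ and has the additivity property of Theorem 2.4. If $p\gg n^{-2/3}$, its triangle counts also converge uniformly over subsets, and it is stable by Proposition 2.1. Together with the observation in Section 2.3, this shows that $n^{-2/3}$ is the threshold for stability of the null model.

### 3.2 Two weak communities

Let $K=1+\epsilon\,s\otimes s$, where $s=\pm1$ on the two halves of $[0,1]$ and $\epsilon>0$ is small. Take $p\gg n^{-2/3}$. The planted partition shows that $Q\ge\epsilon/2-o(1)$. For $x\ge0$ with $\langle1,x\rangle=1$ and $\langle s,x\rangle=m$,
$$e=1+\epsilon m^2,\qquad v=1+2\epsilon m^2+\epsilon^2m^2,\qquad t=1+3\epsilon m^2+3\epsilon^2m^2+\epsilon^3 .$$
The terms of order $\epsilon$ and $\epsilon^2$ in $\log t+3\log e-3\log v$ cancel. Hence $|\xi(U)|\le C\epsilon^3+o(1)$ simultaneously for all sets spanning any fixed positive fraction of the edges. The exponent 3 in Theorem 2.2(a) is therefore optimal.

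### 3.3 Planted triangles

The edge distribution of a sparse graph is known not to determine its triangle counts; see Bollobás and Riordan (2009). Given any bounded kernel $K$ and bounded function $\ell\ge0$, Lemma A.9 constructs graphs that converge to $K$ and have $t(\mathbb 1_U)=\langle\ell,\mathbb 1_U\rangle^3+o(1)$ for all $U$.

Take $K$ to consist of two equal disconnected blocks, and $\ell=1$. Every set then spans the number of triangles predicted by an Erdős–Rényi graph of the same density, up to a negligible error, although $Q\ge1/2-o(1)$. So the Simonovits–Sós condition misses communities that, by Theorem 2.2, the EZ characteristic must reveal.

Taking instead a two-set kernel, with $\ell$ as in Proposition 2.1, gives the exceptional stable sequences of Theorem 2.3(c).

## 4. Summary

A single vanishing EZ characteristic rules out communities only within a model. A characteristic that vanishes after every small deletion rules them out in any graph sequence satisfying (2.1), in the sense that the modularity tends to zero. It also determines the edge distribution, up to one exceptional family that exists only in sparse graphs.

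Our results concern the existence of a revealing subnetwork. We have not given an efficient search for one, or a null distribution for the maximum over subnetworks. We also leave open whether the exponent in Theorem 2.2(b) can be reduced to 3, and whether the moment condition in (2.1) can be removed.

## Appendix A. Proofs

Section A.1 derives the theorems from a series of lemmas, which are proved in Section A.2. Products of vectors are entrywise. A cubic form is a homogeneous polynomial of degree three.

### A.1 Proofs of Main Results

To prove Theorem 2.2, we find a segment of node weights along which $\kappa^3$ is far from every cubic polynomial. Since $t$ is cubic, it cannot agree with $\kappa^3$ there. The first lemma is standard, and the second is the main step.

**Lemma A.1.** *For any graph with an edge, there is $\psi\in[-1,1]^n$ with $e(\psi,1)=0$ and $e(\psi)\ge Q/4$. Moreover, for all $x\in[-1,1]^n$,*
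$$e(x)\le\langle d,x\rangle^2+2Q+v(1)/n .$$

**Lemma A.2.** *If $Q>0$, there are vectors $g,h$ with entries in $[0,(Q/5)^{-10}]$ such that $e(g)=e(h)=1$, $\gamma:=e(g,h)\le1-Q/5$, and*
$$\Delta:=(2+2\gamma)\sigma-v(g+h)\ \ge\ \tfrac34(1-\gamma^2)\sigma,\qquad\text{where }\sigma=v(g)+v(h).$$

**Lemma A.3.** *There is an absolute constant $c_0>0$ with the following property. Let $0<\rho\le1$, $\alpha\ge3\rho/4$ and $\mu,\beta\in\mathbb R$, and put*
$$F(m)=1+\mu m+\frac{m^2(\alpha+\beta m)}{1+\rho m^2}.$$
*Then $\max_{|m|\le1}|F(m)^3-P(m)|\ge c_0\rho^3$ for every polynomial $P$ of degree at most three.*

These lemmas give a nonasymptotic version of the theorem for weighted node sets. Write $B_\eta=[1-\eta/3,1]^n$.

**Proposition A.4.** *Consider any graph with $Q>0$ and any cubic form $P$ on $\mathbb R^n$.*

*(a) Some $x\in[0,1]^n$ with $e(x)\ge\frac12(Q/5)^{20}$ has $|P(x)/\kappa(x)^3-1|\ge c_1Q^3$, where $c_1>0$ is absolute.*

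*(b) Some $x\in B_\eta$ has $|P(x)/\kappa(x)^3-1|\ge c_\eta Q^{123}/v(1)^3$, where $c_\eta>0$ depends only on $\eta$.*

*Proof.* Take $g,h$ from Lemma A.2, and let $x_m=(1+m)g+(1-m)h$ for $|m|\le1$. Then
$$e(x_m)=2(1+\gamma)(1+\rho m^2),\qquad \rho=\frac{1-\gamma}{1+\gamma}\in[Q/10,\,1].$$
Let $L(m)=(1+m)v(g)+(1-m)v(h)$. The cubic polynomial $v(x_m)-e(x_m)L(m)$ vanishes at $m=\pm1$ and equals $-\Delta$ at zero. It therefore has the form $-(1-m^2)(\Delta+\Delta'm)$. Using $1-m^2=(1+\rho m^2)-(1+\rho)m^2$ and $1+\rho=2/(1+\gamma)$, we obtain
$$\kappa(x_m)=L(m)-\frac{\Delta+\Delta'm}{2(1+\gamma)}+\frac{m^2(\Delta+\Delta'm)}{(1+\gamma)^2(1+\rho m^2)}.$$
In particular $0<\kappa(x_0)\le\sigma$. Thus $F(m)=\kappa(x_m)/\kappa(x_0)$ has the form in Lemma A.3, with
$$\alpha=\frac{\Delta}{(1+\gamma)^2\kappa(x_0)}\ge\frac34\rho .$$
Also $0<F\le8$, because $0\le x_m\le2x_0$ and $e(x_m)\ge e(x_0)$. Applying the lemma to the polynomial $P(x_m)/\kappa(x_0)^3$ gives an $m$ with
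$$|P(x_m)/\kappa(x_m)^3-1|\ge c_0\rho^3/512 .$$
The left side is unchanged by scaling $x_m$, so $x=\frac12(Q/5)^{10}x_m$ proves (a).

For (b), let $\delta$ be the maximum of $|P/\kappa^3-1|$ on $B_\eta$. The polynomial $H=Pe^3-v^3$ satisfies $|H|\le\delta v(1)^3$ on $B_\eta$. With $x$ from (a), the function $s\mapsto H(1-s(1-x))$ is a polynomial of degree at most nine that obeys this bound on $[0,\eta/3]$. Lagrange interpolation at $s=1$ gives $|H(x)|\le C_\eta\delta v(1)^3$. On the other hand, (a) and (2.2) give $|H(x)|\ge c_1Q^3e(x)^6$, which is at least a constant times $Q^{123}$. $\square$

To pass from weights to sets, let $U_x$ contain each node $i$ independently with probability $x_i$.

**Lemma A.5.** *Assume (2.1), and let $x=x^{(n)}\in[0,1]^n$ have $e(x)$ bounded away from zero.*

*(a) The differences $|U_x|/n-\langle1,x\rangle$, $e(\mathbb 1_{U_x})-e(x)$ and $v(\mathbb 1_{U_x})-v(x)$ tend to zero in probability.*

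*(b) Let $\mathcal U$ be a collection of sets with $[n]\in\mathcal U$ and $\mathbb P(U_x\in\mathcal U)\to1$. Fix $\delta\ge0$ and $j\in\{1,3\}$. If a nonnegative increasing set function $f$ satisfies $|f(U)/\kappa(\mathbb 1_U)^j-1|\le\delta+o(1)$ uniformly on $\mathcal U$, then*
$$|\mathbb Ef(U_x)/\kappa(x)^j-1|\le\delta+o(1).$$

For $x\in B_\eta$ we have $\langle1,x\rangle\ge1-\eta/3$ and $e(x)\ge1-2\eta/3$. Part (a) therefore gives
$$\mathbb P(U_x\in\mathcal U_\eta)\to1\qquad\text{for every sequence } x\in B_\eta. \tag{A.1}$$

*Proof of Theorem 2.2.* The function $f(U)=t(\mathbb 1_U)$ is nonnegative and increasing. Since a triangle has three distinct nodes, $\mathbb Ef(U_x)=t(x)$.

Let $\mathcal U$ consist of the sets spanning at least a fraction $\frac14(q/5)^{20}$ of the edges. Suppose that $|\xi|\le c_1q^3/2$ on $\mathcal U$ along a subsequence. Take $x$ from Proposition A.4(a) with $P=t$. Lemma A.5(a) gives $\mathbb P(U_x\in\mathcal U)\to1$. By (2.3) and Lemma A.5(b),
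$$|t(x)/\kappa(x)^3-1|\le c_1q^3/2+o(1),$$
contradicting the choice of $x$. This proves (a). Part (b) follows in the same way from Proposition A.4(b) and (A.1), since $v(1)=n^{-1}\sum_i(D_i/\bar D)^2$ is bounded by (2.1). $\square$

Theorems 2.3 and 2.4 need four more lemmas. When a graph and a limiting kernel appear together, a subscript $n$ marks quantities that belong to the graph.

**Lemma A.6.** *Assume (2.1) and $\|K_n-K\|_\square\to0$. Then $e_n\to e$ and $v_n\to v$ uniformly on $\{\|x\|_\infty\le1\}$. If the $K_n$ are uniformly bounded, then also $t_n\to t$ uniformly on this set.*

**Lemma A.7.** *Let $K\in L^2$ be a kernel and let $\ell\in L^1$. Suppose that $e(x)\le\langle d,x\rangle^2$ and $v(x)=e(x)\langle\ell,x\rangle$ for every bounded $x$. Then $K\in\mathcal C\cup\mathcal S$.*

**Lemma A.8.** *Let $K$ be a bounded kernel and let $np\to\infty$. In probability, $G(n,pK)$ has $\bar D\sim np$, satisfies (2.1), and has $\|K_n-K\|_\square\to0$. If $p\gg n^{-2/3}$, then also $\max_U|t_n(\mathbb 1_U)-t(\mathbb 1_U)|\to0$.*

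**Lemma A.9.** *For every bounded kernel $K$ and bounded $\ell\ge0$, there are graphs with $\bar D\sim n^{2/5}$ that satisfy (2.1), have $\|K_n-K\|_\square\to0$, and have $t_n(x)=\langle\ell,x\rangle^3+o(1)$ uniformly over measurable $0\le x\le1$.*

We also use Theorem 2.8 of Borgs, Chayes, Cohn and Zhao (2019), in the following form. Suppose there is a constant $C$ such that, for every $\epsilon>0$ and all large $n$, averaging $K_n$ over any partition of the nodes into sets of size at least $\epsilon n$ gives a function of $L^2$ norm at most $C+\epsilon$. Then a subsequence converges to a kernel in $L^2$.

*Proofs of Theorems 2.3 and 2.4.* Suppose first that the sequence is stable, or that it satisfies Theorem 2.4(i). Then there are cubic forms $P_n$ with
$$\max_{x\in B_\eta}|P_n(x)/\kappa_n(x)^3-1|\to0. \tag{A.2}$$
This follows from (A.1) and Lemma A.5(b), applied with $\delta=0$ at a maximizing $x$. In the stable case, take $f(U)=t_n(\mathbb 1_U)$, $j=3$ and $P_n=t_n$. In the additive case, take $f(U)=\sum_{i\in U}b_i/\bar D$, $j=1$ and $P_n(x)=(\sum_ib_ix_i/\bar D)^3$.

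Proposition A.4(b) now gives $Q\to0$. By Lemma A.1,
$$e_n(x)\le\langle d_n,x\rangle^2+o(1)\|x\|_\infty^2 \tag{A.3}$$
uniformly in $x$.

*Existence of limits.* Let $\pi(S)=\langle d_n+1,\mathbb 1_S\rangle$. For node sets $S,S'$ of size at least $\epsilon n$, put $s^2=\pi(S')/\pi(S)\in[\epsilon/2,2/\epsilon]$. Since $K_n\ge0$, (A.3) gives
$$2e_n(\mathbb 1_S,\mathbb 1_{S'})\le e_n(s\mathbb 1_S+s^{-1}\mathbb 1_{S'})\le4\pi(S)\pi(S')+o(1).$$
Hence the average of $K_n$ over a partition into such sets is at most $2f\otimes f+o(1)$, where $f$ is the corresponding average of $d_n+1$. Its $L^2$ norm is at most $2\|d_n+1\|_2^2+o(1)$, and $\|d_n\|_2$ is bounded by (2.1). By the theorem just quoted, every subsequence has a further subsequence converging to a kernel $K\in L^2$.

*Identification of limits.* Fix such a subsequence, rearranged so that $\|K_n-K\|_\square\to0$. The forms $e_n,v_n,t_n$ depend on a bounded function only through its averages over the $n$ cells, and we extend $P_n$ to bounded functions in the same way. By (A.3) and Lemma A.6, $e(x)\le\langle d,x\rangle^2$ for all bounded $x$.

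Let $X\subset L^\infty$ be a finite-dimensional subspace containing $1$. The set $\{x\in X:1-\eta/3\le x\le1\}$ has nonempty interior in $X$. On this set $P_n\to\kappa^3$ uniformly, by (A.2) and Lemma A.6. Cubic forms on $X$ make up a finite-dimensional space, so $P_n$ converges on $X$ to a cubic form $P$, and
$$Pe^3=v^3\quad\text{as polynomials on }X. \tag{A.4}$$
By unique factorization, $e$ divides $v$, and the quotient is linear. Differentiating this factorization at $x=1$ identifies the quotient as $\langle\ell,x\rangle$, where
$$\ell=d^2+2Kd-2v(1)\,d\in L^1 .$$
This function does not depend on $X$. Lemma A.7 therefore gives $K\in\mathcal C\cup\mathcal S$. This proves Theorem 2.3(a), and shows that Theorem 2.4(i) implies both (ii) and $Q\to0$.

*The converse in Theorem 2.4.* Consider a subsequence converging to a member of $\mathcal C\cup\mathcal S$. Proposition 2.1 and Lemma A.6 give $\kappa_n(\mathbb 1_U)=\langle\ell,\mathbb 1_U\rangle+o(1)$ uniformly on $\mathcal U_\eta$, and $\kappa_n(\mathbb 1_U)\ge1-\eta$ there. So (i) holds along this subsequence, with $b_i$ equal to $\bar D$ times the integral of $\ell$ over the $i$th cell. Under (ii), every subsequence contains such a subsequence. The infimum over $b$ of the error in (i) thus tends to zero along the whole sequence.

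*Dense graphs.* Suppose $\liminf\bar D/n>0$, so that the $K_n$ are uniformly bounded. If the sequence is stable, Lemma A.6 shows that $P=t$ in (A.4). Hence $t(x)=\langle\ell,x\rangle^3$ for all bounded $x$. For a two-set kernel and $x=\mathbb 1_{S_1\setminus S_2}$, the left side is zero and the right side is $(\lambda|S_1\setminus S_2|)^3$. Together with the symmetric statement, this gives $S_1=S_2$ almost everywhere, so $K\in\mathcal C$. Conversely, a subsequence converging to a member of $\mathcal C$ is stable by Proposition 2.1, Lemma A.6 and (2.3). This proves Theorem 2.3(b).

*Realization.* Apply Lemma A.9 with the function $\ell$ of Proposition 2.1. By Lemma A.6, $t_n(x)/\kappa_n(x)^3\to1$ uniformly over measurable $0\le x\le1$ with $e_n(x)\ge1-\eta$. So these graphs are stable. Replacing every node by the same number of nonadjacent twins leaves the kernel $K_n$ and the density $\bar D/n$ unchanged, and preserves (2.1). The enlarged graphs are therefore stable too. The number of twins may grow arbitrarily fast, which proves Theorem 2.3(c). $\square$

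### A.2 Proofs of Auxiliary Results

*Proof of Lemma A.1.* Let $R$ be the symmetric matrix of the quadratic form $e(x)-\langle d,x\rangle^2$. Then $R1=0$ and $Q=\max_{\mathcal P}\sum_{S\in\mathcal P}\mathbb 1_S^TR\mathbb 1_S$. Assigning independent uniform signs to the parts of an optimal partition gives a random $\phi\in\{\pm1\}^n$ with $\mathbb E\phi^TR\phi=Q$. Choose an outcome with $\phi^TR\phi\ge Q$, and set $\psi=(\phi-\langle d,\phi\rangle1)/2$.

For any $\phi\in\{\pm1\}^n$, the number $\phi^TR\phi$ is twice the modularity score of the corresponding bipartition, so it is at most $2Q$. Choosing independent signs with means $x_i$ gives
$$2Q\ge x^TRx+\sum_iR_{ii}(1-x_i^2)\ge x^TRx-\frac{\sum_iD_i^2}{(n\bar D)^2}=x^TRx-\frac{v(1)}n.\qquad\square$$

*Proof of Lemma A.2.* Let $\theta=1/20$. For $g,h\in[0,1]^n$ with $e(g)e(h)>0$, define
$$\gamma(g,h)=\frac{e(g,h)}{\sqrt{e(g)e(h)}}\ge0,\qquad J(g,h)=\big(1-\gamma(g,h)\big)\big(e(g)e(h)\big)^\theta .$$
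For the pair $(1\pm\psi)/2$, with $\psi$ from Lemma A.1, we have $e(g)=e(h)\ge1/4$ and $1-\gamma=2e(\psi)/(1+e(\psi))\ge Q/4$. This pair has $J\ge16^{-\theta}Q/4\ge Q/5$.

On the set $\{J\ge Q/5\}$ we have $1-\gamma\ge Q/5$ and $e(g)e(h)\ge(Q/5)^{20}$. The set is therefore compact, and $J$ has a maximizer $(g^*,h^*)$. Since $e\le1$ on $[0,1]^n$, both $e(g^*)$ and $e(h^*)$ are at least $(Q/5)^{20}$. Put $g=g^*/\sqrt{e(g^*)}$ and $h=h^*/\sqrt{e(h^*)}$. It remains to bound $\Delta$.

Write $v(g+h)=v_0+v_1+v_2+v_3$, where $v_0=v(g)$, $v_3=v(h)$ and
$$v_1=\langle h,(Kg)^2\rangle+2\langle g,(Kg)(Kh)\rangle,\qquad v_2=\langle g,(Kh)^2\rangle+2\langle h,(Kg)(Kh)\rangle .$$
Perturb the maximizer to
$$g^*\,(1-2sKg),\qquad h^*\,\big(1-s(Kg+\gamma Kh)\big).$$
For small $s\ge0$ this only lowers the weights and keeps them nonnegative, so the pair remains feasible. In the normalized scale, the velocities are $\dot g=-2g\,Kg$ and $\dot h=-h(Kg+\gamma Kh)$. At $s=0$,
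$$\dot\gamma=\langle\dot g,Kh-\gamma Kg\rangle+\langle\dot h,Kg-\gamma Kh\rangle=-(v_1-2\gamma v_0-\gamma^2v_3),$$
$$\tfrac{d}{ds}\log e(g)=-4v_0,\qquad \tfrac d{ds}\log e(h)=-2\langle h,(Kg)(Kh)\rangle-2\gamma v_3\ge-v_2-2\gamma v_3 .$$
The derivative of $\log J$ is at most zero, so
$$v_1-2\gamma v_0-\gamma^2v_3\le\theta(1-\gamma)(4v_0+v_2+2\gamma v_3).$$
Add the same inequality with $g$ and $h$ exchanged, and substitute $v_1+v_2=(1+2\gamma)\sigma-\Delta$. The result is
$$(1-\gamma^2)\sigma-\Delta\le\theta(1-\gamma)\big((5+4\gamma)\sigma-\Delta\big).$$
Since $\theta(5+4\gamma)\le(1+\gamma)/4$, this gives $\big(1-\theta(1-\gamma)\big)\Delta\ge\frac34(1-\gamma^2)\sigma$. The factor multiplying $\Delta$ lies in $(0,1]$, and the claim follows. $\square$

*Proof of Lemma A.3.* Let $\epsilon$ denote the maximum in the statement, and let $C_j$ be the $j$th Taylor coefficient of $F^3$ at zero. The function $(F^3-P)(1+\rho m^2)^3$ is a polynomial of degree at most nine, bounded by $8\epsilon$ on $[-1,1]$. Its coefficients are therefore $O(\epsilon)$. Multiplying by the series for $(1+\rho m^2)^{-3}$ shows that $C_4,C_5,C_6=O(\epsilon)$, with absolute constants.

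Rescaling $m$ by $\sqrt\rho$ replaces $\rho$ by $1$, $\alpha$ by $\alpha/\rho$, and $C_j$ by $\rho^{-j/2}C_j$. Since $\rho^{j/2}\ge\rho^3$ for $j\le6$, it suffices to show that $\max(|C_4|,|C_5|,|C_6|)$ is bounded away from zero when $\rho=1$ and $\alpha\ge3/4$. In that case
$$F=1+\mu m+\alpha m^2+\beta m^3-\alpha m^4-\beta m^5+\alpha m^6+\cdots .$$
Put $y=\beta/\alpha$ and $N=2\alpha-1+\mu^2\ge\frac12+\mu^2$. Cubing gives
$$C_4=3\alpha p_4,\qquad C_5=3\alpha p_5,\qquad C_4+C_6=\alpha^2p_6,$$
where
$$p_4=\alpha-1+\mu^2+2\mu y,\qquad p_5=Ny-\mu(2-\alpha),\qquad p_6=\alpha+3y^2+6\mu y-3 .$$

Suppose that $C_4,C_5,C_6\to0$ along a sequence of parameters. Then $p_4,p_5,p_6\to0$. Since $\mu/N$ is bounded,
$$\alpha-1+\frac{\mu^2(3+\mu^2)}N=p_4-\frac{2\mu p_5}N\to0. \tag{A.5}$$
It follows that $\alpha\le1+o(1)$. Eventually $N\le3+\mu^2$, so $\mu$ is bounded, and then $y$ is bounded because $p_5\to0$. Pass to a limit point, at which $\alpha\in[3/4,1]$ and $p_4=p_5=p_6=0$. There (A.5) reads
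$$(2+\alpha)\mu^2+\mu^4=(1-\alpha)(2\alpha-1)\le\tfrac18,$$
so $\mu^2\le1/22$. From $p_5=0$ we get $|y|\le\frac52|\mu|$. Hence $3y^2+6\mu y\le\frac{135}{4}\mu^2<2$, which forces $p_6<0$, a contradiction. $\square$

*Proof of Lemma A.5.* The claim about $|U_x|$ follows from Chebyshev's inequality. We have $\mathbb Ee(\mathbb 1_{U_x})=e(x)$. In
$$v(x)=\frac1{n\bar D^2}\sum_{i,j,l}A_{ij}A_{il}\,x_ix_jx_l,$$
the terms with $j=l$ contribute at most $1/\bar D$. So $|\mathbb Ev(\mathbb 1_{U_x})-v(x)|\le1/\bar D$.

Adding or removing node $i$ changes $e(\mathbb 1_U)$ by at most $2D_i/(n\bar D)$, and changes $v(\mathbb 1_U)$ by at most
$$c_i=\frac{D_i^2+2\sum_jA_{ij}D_j}{n\bar D^2}.$$
By (2.1), $\sum_ic_i=3v(1)=O(1)$ and $\max_ic_i\le3\max_iD_i^2/(n\bar D^2)=O(n^{2/r-1})$. The Efron–Stein inequality bounds the two variances by $4v(1)/n$ and $\sum_ic_i^2$. Both tend to zero, which proves (a).

By (2.1) and (2.2), $\kappa(x)$ is bounded above and away from zero. By (a), on an event of probability tending to one,
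$$|f(U_x)/\kappa(x)^j-1|\le\delta+o(1).$$
Off this event, $0\le f(U_x)\le f([n])=O(1)$. Taking expectations proves (b). $\square$

*Proof of Lemma A.6.* For $\|x\|_\infty\le1$ we have $\|K_nx-Kx\|_1\le4\|K_n-K\|_\square$. Also $|K_nx|\le d_n$ and $|Kx|\le d$. The $d_n$ are bounded in $L^r$, and $d\in L^r$ by Fatou's lemma. Interpolating between $L^1$ and $L^r$ gives $\|K_nx-Kx\|_2\to0$ uniformly in $x$, which proves the claims for $e$ and $v$.

For $t$, replace the three factors $K_n$ by $K$ one at a time. When the variable opposite the replaced factor is fixed, the remaining factors form a product of bounded functions of one variable each. Each replacement thus costs $O(\|K_n-K\|_\square)$. $\square$

*Proof of Lemma A.7.* In this proof $i,j,l$ denote points, and $K_{ij}=K(i,j)$. Polarizing $v(x)=e(x)\langle\ell,x\rangle$ gives
$$K_{ij}K_{il}+K_{ij}K_{jl}+K_{il}K_{jl}=\ell_iK_{jl}+\ell_jK_{il}+\ell_lK_{ij} \tag{A.6}$$
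almost everywhere. Indeed, both sides are symmetric and integrable, and they have equal integrals against every product of three bounded functions.

We first extend (A.6) to repeated points. The operator $N=d\otimes d-K$ is Hilbert–Schmidt and positive semidefinite. Write $N=\sum_k\nu_kf_k\otimes f_k$ with $\nu_k\ge0$ and $f_k$ orthonormal. Let $\Pi$ be the projection onto functions constant on the dyadic intervals $I$ of a given length. Since $K\ge0$,
$$\sum_k\nu_k\|\Pi f_k\|_2^2=\sum_I\frac{\langle\mathbb 1_I,N\mathbb 1_I\rangle}{|I|}\le\sum_I\frac{\langle d,\mathbb 1_I\rangle^2}{|I|}\le\|d\|_2^2 .$$
Refining the partition shows that $\sum_k\nu_k<\infty$. Thus the sequence $\phi_i=(\sqrt{\nu_k}f_k(i))_k$ is square summable for almost every $i$, and
$$K_{ij}=d_id_j-\phi_i\cdot\phi_j\quad\text{almost everywhere.}$$

The map $i\mapsto(d_i,\ell_i,\phi_i)$ takes values in a separable Hilbert space. Let $\Omega$ be the support of its distribution. We may regard $\ell$ and $K$ as continuous functions on $\Omega$ and $\Omega^2$. By continuity, $K\ge0$ on all of $\Omega^2$ and (A.6) holds on all of $\Omega^3$. Discard the points $i$ for which $K_{ij}=0$ for every $j$.

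The triples $(i,i,i)$ and $(i,i,j)$ give
$$K_{ii}^2=\ell_iK_{ii},\qquad K_{ij}^2+2K_{ii}K_{ij}=2\ell_iK_{ij}+\ell_jK_{ii}.$$
Split the remaining points into $\Omega_+=\{K_{ii}>0\}$ and $\Omega_0=\{K_{ii}=0\}$. These equations imply the following.

- If $i\in\Omega_+$, then $\ell_i=K_{ii}>0$ and $K_{ij}^2=\ell_i\ell_j$ for every $j$.
- If $i\in\Omega_0$, then $K_{ij}\in\{0,2\ell_i\}$ for every $j$. Since $i$ was not discarded, $\ell_i>0$.

If $\Omega_0$ is empty, then $K=w\otimes w$, with $w=\sqrt\ell$ on $\Omega_+$ and zero elsewhere.

Suppose that $\Omega_0$ is nonempty. We claim that $\ell$ has a constant value $\lambda$ on $\Omega_0$. For $i\in\Omega_0$ and $j\in\Omega_+$ we have $K_{ij}=\sqrt{\ell_i\ell_j}>0$. Hence $K_{ij}=2\ell_i$ and $\ell_j=4\ell_i$, which proves the claim when $\Omega_+$ is nonempty. Otherwise, choose $i,j$ with $K_{ij}>0$, so that $\ell_i=\ell_j=K_{ij}/2=:\lambda$. For any $l\in\Omega_0$, the right side of (A.6) is positive. So $K_{il}>0$ or $K_{jl}>0$, and either gives $\ell_l=\lambda$.

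It follows that $K=4\lambda$ on $\Omega_+^2$, that $K=2\lambda$ on $\Omega_0\times\Omega_+$, and that $K\in\{0,2\lambda\}$ on $\Omega_0^2$. If $K$ is positive on exactly $k$ of the three pairs of a triple in $\Omega_0$, then (A.6) says $k(k-1)=k$. Hence $k\in\{0,2\}$.

Fix $i\in\Omega_0$. Let $\Omega_1=\{j\in\Omega_0:K_{ij}=0\}$ and $\Omega_2=\Omega_0\setminus\Omega_1$. Applying the last observation to triples containing $i$ shows that, within $\Omega_0$, $K$ is positive exactly on the pairs with one point in $\Omega_1$ and one in $\Omega_2$. So $K$ is the two-set kernel with $S_1=\Omega_1\cup\Omega_+$ and $S_2=\Omega_2\cup\Omega_+$, pulled back to $[0,1]$. $\square$

*Proof of Lemma A.8.* The averages of $K$ over the cells $I_i\times I_j$ are bounded and converge to $K$ in $L^1$. For fixed node sets $S,S'$ and $\epsilon\in(0,1)$, Bernstein's inequality shows that $\mathbb 1_S^TA\mathbb 1_{S'}$ deviates from its mean by more than $\epsilon n^2p$ with probability at most $2\exp(-c\epsilon^2n^2p)$. A union bound over the $4^n$ pairs gives $\bar D\sim np$ and convergence in cut norm. Since $\mathbb ED_i=O(np)$ and $\mathbb E(D_i-\mathbb ED_i)^4=O((np)^2)$, condition (2.1) holds with $r=4$.

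For triangles we use the inequality of Janson (1990). If $Y$ counts the triangles present from a fixed family of triples, then
$$\mathbb P(Y\le\mathbb EY-s)\le\exp(-s^2/2\Lambda).$$
Here $\Lambda$ is the sum, over ordered pairs of triples that are equal or share an edge, of the probability that both are present. In our case $\Lambda=O(n^3p^3+n^4p^5)$. For $s=\epsilon(np)^3$, the exponent is at least $c\epsilon^2\min(n^3p^3,n^2p)$, which is much larger than $n$ when $p\gg n^{-2/3}$.

The lower bound therefore holds simultaneously for all $U$, both for the triangles inside $U$ and for those not inside $U$. The total count has variance at most $\Lambda=o((np)^6)$, and subtracting from it gives the matching upper bounds. Finally, the expected number of triangles inside $U$ is $(np)^3(t(\mathbb 1_U)+o(1))/6$, uniformly in $U$. $\square$

*Proof of Lemma A.9.* Let $p=n^{-3/5}$. The graph $G(n,pK)$ has order $n^{7/5}$ edges and $O_P(n^{6/5})$ triangles. Delete one edge from each triangle. Then select each triple $\{i,j,l\}$ independently with probability $p^3\ell_i\ell_j\ell_l$, where $\ell_i$ is the average of $\ell$ on $I_i$, and add its three edges.

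These operations alter $O_P(n^{6/5})$ edges. With probability tending to one, they raise no degree by more than $O(n^{1/5})$. Hence $\bar D\sim np$, condition (2.1) and cut norm convergence are all inherited from Lemma A.8.

Since $(np)^3=n^{6/5}\gg n$, Bernstein's inequality and a union bound show that every set $U$ contains $(np)^3(\langle\ell,\mathbb 1_U\rangle^3+o(1))/6$ selected triples.

Any other triangle of the final graph has at least one edge supplied by a selected triple. No other triple can supply two of its edges, so its three edges arise from disjoint sets of independent choices. The expected number of such triangles is
$$O\big(n^3\cdot np^3\cdot(p+np^3)^2\big)=O(n)=o\big((np)^3\big).$$
We can therefore choose outcomes with all the preceding properties and with $t_n(\mathbb 1_U)=\langle\ell,\mathbb 1_U\rangle^3+o(1)$ uniformly in $U$.

For $x\in[0,1]^n$, averaging over $U_x$ gives the same estimate for $t_n(x)$, because $\langle\ell,\mathbb 1_{U_x}\rangle$ is bounded and has variance $O(1/n)$. For measurable $0\le x\le1$, replace $x$ by its cell averages. This leaves $t_n(x)$ unchanged, and it changes $\langle\ell,x\rangle$ by $o(1)$ uniformly, since the cell averages of $\ell$ converge to $\ell$ in $L^1$. $\square$
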